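# Overlapping Kernels and the Capacity Exponent of Morphological Auto-Association for Random Patterns and Random Noise

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

The kernel method combines two morphological associative memories in order to recall patterns that contain erosive and dilative noise at once. The standard conditions for perfect recall require disjoint kernel vectors, and they require the relevant kernel vector to survive the noise intact. We remove both requirements and determine the resulting storage capacity.

Consider $k$ random binary patterns of length $n$ and fixed density $\rho\in(0,1)$. Suppose that the noise independently erases ones with probability $p$ and fills zeros with probability $q$, where $p,q>0$ are fixed and $p+q<1$. Put

$$\alpha=1-\frac{\ln(1-p)}{\ln\big(\rho(1-p)+(1-\rho)q\big)} .$$

If $k$ lies between a fixed positive power of $n$ and a small multiple of $n^\alpha/(\ln n)^2$, then suitable overlapping binary kernels recall each pattern with probability tending to one. For disjoint binary kernels this probability tends to zero. If $k\ge n^\alpha(\ln n)^6$, then the average probability of perfect auto-associative recall tends to zero for every kernel, binary or real valued. The construction also applies to hetero-association, provided that the outputs are nonzero binary patterns of polynomial length and each output pixel is on in a fixed positive fraction of them, but not in all.

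**Keywords.** *Morphological associative memories, kernel method, overlapping kernels, random noise, storage capacity.*

## 2 Introduction

Morphological associative memories were introduced by Ritter, Sussner, and Diaz de Leon [6]. In the auto-associative case they store arbitrarily many patterns and recall them in one step. One of the two basic memories tolerates erosive noise and the other tolerates dilative noise. For mixed noise, the same authors proposed the kernel method, which sends the input first to an intermediate *kernel vector* and then to the output.

Sussner [9, Theorems 5 and 6] proved that binary vectors form a kernel if they are pairwise disjoint and each lies in its own pattern and in no other. He also proved that recall is perfect if the corrupted input contains the correct kernel vector and no other. Procedures for finding kernels were given by Ida et al. [4] and by Hattori, Fukui, and Ito [3], and a formula for the rate of perfect recall appeared in [13]. Ritter, Urcid, and Iancu [7] treated gray-scale patterns by means of minimal representations, whose supports are again disjoint. The outputs of the basic auto-associative memories are described exactly in [11, 12].

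Disjoint kernels have an inherent weakness, since the loss of one kernel pixel can destroy recall. Several authors therefore changed the architecture. Examples are the variations of the kernel method in [10] and the block splitting memory with majority logic of Saeki and Miki [8]. These works leave a basic question unanswered: How many patterns can the original kernel method recall reliably when a constant fraction of the pixels is corrupted?

This paper answers the question, up to logarithmic factors, for auto-association of random binary patterns under independent noise. We first characterize binary kernels, apart from degenerate cases, and describe a class of overlapping kernels that includes those of [9] (Theorems 1 and 2). We then show that these kernels reliably recall about $n^\alpha$ patterns (Theorem 3). Finally, we show that no kernel attains a larger exponent (Theorem 4). For unbiased patterns and the bit reversal probability $0.15$ used in [9], the exponent is $\alpha=1+\log_2 0.85\approx0.766$. To our knowledge, neither bound was previously known.

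Two ideas in the construction come from other fields. A disjunction of disjoint conjunctions of logarithmic length is the "tribes" function of Ben-Or and Linial [1]. Recognizing a noisy pattern through many short samples of its coordinates is the principle of the locality-sensitive hashing of Indyk and Motwani [5], and $1-\alpha$ has the form of their exponent. Our contribution is to realize this redundancy within the kernel equations and to prove that the exponent is optimal.

## 3 Computational and Probabilistic Basis

The *max product* and the *min product* of real matrices are given by

$$(A\boxed{\vee}B)_{ij}=\max_l\,(a_{il}+b_{lj}),\qquad (A\boxed{\wedge}B)_{ij}=\min_l\,(a_{il}+b_{lj}).$$

We write $[n]=\{1,\dots,n\}$ and identify a binary vector with the set of pixels at which it equals one. The vector of all ones is $\mathbf 1$.

Throughout the paper, $\rho,p,q\in(0,1)$ are fixed and $p+q<1$. A *random pattern matrix* $X=(\mathbf x^1,\dots,\mathbf x^k)\in\{0,1\}^{n\times k}$ has independent entries, each equal to one with probability $\rho$. The corrupted pattern $\tilde{\mathbf x}^\gamma$ arises from $\mathbf x^\gamma$ by independently changing each one to zero with probability $p$ and each zero to one with probability $q$. We put

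$$a=1-p,\qquad \lambda=\rho a+(1-\rho)q,\qquad \theta=\frac{\rho a}{\lambda},\qquad \alpha=1-\frac{\ln a}{\ln\lambda}.\tag{1}$$

Since $0<q<a$, we have $\lambda<a$, $0<\theta<1$, and $0<\alpha<1$. Given $X$, the probability that $\tilde{\mathbf x}^\gamma$ contains a set $B$ is

$$\pi_\gamma(B)=a^{|B\cap\mathbf x^\gamma|}\,q^{|B\setminus\mathbf x^\gamma|}\le a^{|B|}.\tag{2}$$

The phrase *with high probability* refers to the choice of $X$ and means with probability tending to one as $n\to\infty$. In asymptotic arguments, $n$ is assumed to be sufficiently large.

We use two Chernoff bounds [2]. If $S$ is a sum of independent random variables with values in $[0,1]$, and $S$ has mean $\mu>0$, then

$$\Pr(S\le\mu/2)\le e^{-\mu/8},\qquad \Pr(S\ge2\mu+t)\le2^{-t}\quad(t\ge0).\tag{3}$$

The second bound is Markov's inequality applied to $\mathbb E\,2^S\le e^\mu\le4^\mu$. It implies $\Pr(S\ge3\nu)\le2^{-\nu}$ for every $\nu\ge\mu$.

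## 4 Introduction to the Kernel Method

Let $X$ and $Z$ be real $n\times k$ matrices and let $Y$ be a real $m\times k$ matrix. The memories $M_{ZZ}$ and $W_{ZY}$ have the entries

$$m_{jl}=\max_\xi\,(z_j^\xi-z_l^\xi),\qquad w_{ij}=\min_\xi\,(y_i^\xi-z_j^\xi).$$

On input $\mathbf x$, the kernel method produces

$$\Phi(\mathbf x)=W_{ZY}\boxed{\vee}\,(M_{ZZ}\boxed{\wedge}\,\mathbf x).\tag{4}$$

**Definition** ([6, 9]) *The matrix $Z$ is a* kernel *for $(X,Y)$ if $M_{ZZ}\boxed{\wedge}X=Z$ and $W_{ZY}\boxed{\vee}Z=Y$.*

Every kernel satisfies $Z\le X$, because $m_{jj}=0$. For binary $X$ and $Y$, we denote by

$$P_\gamma=\Pr\big(\Phi(\tilde{\mathbf x}^\gamma)=\mathbf y^\gamma\big)$$

the probability of perfect recall. This probability is taken over the noise only.

Theorem 5 of [9] states that, for binary $X$ and $Y$, a binary matrix $Z\le X$ is a kernel if

$$\mathbf z^\gamma\cap\mathbf z^\xi=\emptyset\quad\text{and}\quad\mathbf z^\xi\not\subseteq\mathbf x^\gamma\qquad\text{for all }\gamma\ne\xi.\tag{5}$$

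We call such a kernel *disjoint*. Theorem 6 of [9] states that a disjoint kernel gives $\Phi(\mathbf x)=\mathbf y^\gamma$ if $\mathbf x$ contains $\mathbf z^\gamma$ and no other $\mathbf z^\xi$.

## 5 Conditions for Overlapping Kernels

In this section all patterns are binary. We call $Y$ *proper* if it has no row consisting of ones and no column consisting of zeros. We define

$$Y_i=\{\xi: y_i^\xi=1\},\qquad S_j=\{\xi:z_j^\xi=1\},\qquad U_j=\{l\in[n]:S_j\subseteq S_l\}.$$

The following lemma adapts the Boolean description of binary morphological memories (compare [11]) to the two layers in Equation 4.

**Lemma 1** *Suppose that $Y$ is proper and that no row of $Z$ consists of ones. For binary $\mathbf x$, the vector $M_{ZZ}\boxed{\wedge}\,\mathbf x$ is the binary vector $\{j:U_j\subseteq\mathbf x\}$. Moreover, $\Phi(\mathbf x)=\mathbf y^\gamma$ if and only if, for every $i$,*

$$y_i^\gamma=1\iff\text{there is a } j \text{ with } U_j\subseteq\mathbf x\text{ and }S_j\subseteq Y_i.\tag{6}$$

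**Proof.** By the assumptions on the rows, $m_{jl}=0$ if $l\in U_j$ and $m_{jl}=1$ otherwise. Likewise, $w_{ij}=0$ if $S_j\subseteq Y_i$ and $w_{ij}=-1$ otherwise. The first assertion follows because $j\in U_j$.

Consequently $\Phi(\mathbf x)_i$ is an integer not exceeding one, and it equals one exactly when the right hand side of Equation 6 holds. This proves necessity. Conversely, suppose that Equation 6 holds for every $i$. Since $\mathbf y^\gamma\ne\mathbf 0$, some entry of $M_{ZZ}\boxed{\wedge}\,\mathbf x$ equals one. Hence $\Phi(\mathbf x)\ge\mathbf 0$, and so $\Phi(\mathbf x)=\mathbf y^\gamma$.

Q.E.D.

**Theorem 1** *Under the assumptions of Lemma 1, $Z$ is a kernel for $(X,Y)$ if and only if*

1. *$S_j=\{\xi:U_j\subseteq\mathbf x^\xi\}$ for every $j$, and*
2. *whenever $\gamma\in Y_i$, there is a $j$ with $\gamma\in S_j\subseteq Y_i$.*

**Proof.** By Lemma 1, condition 1 is the equation $M_{ZZ}\boxed{\wedge}X=Z$. If it holds, then $W_{ZY}\boxed{\vee}\,\mathbf z^\gamma=\Phi(\mathbf x^\gamma)$, and $U_j\subseteq\mathbf x^\gamma$ means $\gamma\in S_j$. For $\mathbf x=\mathbf x^\gamma$, the implication from right to left in Equation 6 is then automatic, and the other implication is condition 2.

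Q.E.D.

Theorem 1 allows a kernel vector to consist of many pieces that respond independently of one another, provided that different pieces are shared with different patterns.

**Definition** *A* block system *for $X$ is a family of nonempty, pairwise disjoint sets $B_b\subseteq[n]$ such that the sets*

$$E_b=\{\xi:B_b\subseteq\mathbf x^\xi\}$$

*are nonempty proper subsets of $[k]$ and $E_b\not\subseteq E_{b'}$ for $b\ne b'$.*

**Theorem 2** *Let $Y$ be proper and let no column of $X$ equal $\mathbf 1$. Consider a block system such that, whenever $\gamma\in Y_i$, some $b$ satisfies $\gamma\in E_b\subseteq Y_i$. Then the vectors*

$$\mathbf z^\xi=\bigcup_{b:\ \xi\in E_b}B_b$$

*form a kernel for $(X,Y)$. A binary input $\mathbf x\ne\mathbf 1$ yields $\Phi(\mathbf x)=\mathbf y^\gamma$ if the following conditions hold.*

**(a)** *For every $i$ with $y_i^\gamma=1$, the input contains some $B_b$ with $\gamma\in E_b\subseteq Y_i$.*

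**(b)** *The input contains no $B_b$ with $\gamma\notin E_b$.*

**Proof.** If $j\in B_b$, then $S_j=E_b$ and $U_j=B_b$. If $j$ lies in no block, then $S_j=\emptyset$ and $U_j=[n]$. Thus no row of $Z$ consists of ones, and both conditions of Theorem 1 hold. For $\mathbf x\ne\mathbf 1$, conditions (a) and (b) give the two implications in Equation 6.

Q.E.D.

For proper $Y$ and $k\ge2$, Theorems 5 and 6 of [9] are the special case $B_\gamma=\mathbf z^\gamma$, $E_\gamma=\{\gamma\}$.

As an example, let $k=4$ and $Y=X$. Use the $24$ pixels $(E,\xi,c)$, where $E$ is a two-element subset of $[4]$, $\xi\in[4]\setminus E$, and $c\in\{1,2\}$. Let the pixel $(E,\xi,c)$ be on in all patterns except $\mathbf x^\xi$. The four pixels with first coordinate $E$ form a block that lies in exactly the patterns indexed by $E$.

Each requirement in (a) can now be met by two different blocks. Each block excluded by (b) has two pixels outside $\mathbf x^\gamma$. Hence this kernel corrects every single bit reversal. By the first part of Corollary 1 below, no disjoint kernel for these patterns does so.

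## 6 Conditions for Perfect Recall under Random Noise

We begin by showing that disjoint kernels cannot cope with a constant noise rate.

**Corollary 1** *Let $Y=X$ be proper, and suppose that no pattern contains another. For a disjoint kernel and binary $\mathbf x$, the equation $\Phi(\mathbf x)=\mathbf x^\gamma$ implies $\mathbf z^\gamma\subseteq\mathbf x$.*

*Furthermore, if $X$ is random and $n^\tau\le k\le n$ for a fixed $\tau>0$, then with high probability every disjoint kernel for $(X,X)$ satisfies*

$$P_\gamma\le k^{-\ln a/(2\ln\rho)}\qquad\text{for all }\gamma.$$

**Proof.** If $\Phi(\mathbf x)=\mathbf x^\gamma$, then Lemma 1 provides a $j$ with $U_j\subseteq\mathbf x$. If $S_j=\emptyset$, then $\mathbf x=\mathbf 1\supseteq\mathbf z^\gamma$. Otherwise $S_j=\{\xi\}$ and $U_j=\mathbf z^\xi$ for some $\xi$. Equation 6 then gives $\mathbf x^\xi\subseteq\mathbf x^\gamma$, so $\xi=\gamma$.

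A random $X$ satisfies the hypotheses of the first part except with probability at most

$$n\rho^k+k(1-\rho)^n+k^2\big(1-\rho(1-\rho)\big)^n=o(1).$$

Put $s_1=\ln k/(2\ln(1/\rho))$. By Equation 3, every set of at most $s_1$ pixels lies in at least $\sqrt k/2\ge2$ patterns, except with probability at most $(n+1)^{s_1}e^{-\sqrt k/8}=o(1)$. Equation 5 then forces $|\mathbf z^\gamma|>s_1$. Therefore $P_\gamma\le a^{s_1}$, which is the stated bound.

Q.E.D.

Overlapping kernels behave in the opposite way. We use blocks of logarithmic size, each shared by a bounded number of patterns. Although any one block is unlikely to survive the noise, every pattern has enough blocks for some of them to survive.

**Theorem 3** *Fix $\tau\in(0,\alpha)$, $\delta\in(0,1)$, and $d\ge1$. There are constants $c,C>0$ such that, if*

$$n^\tau\le k\le c\,\frac{n^\alpha}{(\ln n)^2},$$

*then with high probability a random pattern matrix $X$ has the following property. For every proper binary $m\times k$ matrix $Y$ with $m\le n^d$ and at least $\delta k$ ones in each row, there is a binary kernel for $(X,Y)$ with*

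$$P_\gamma\ge1-\frac{C}{\ln n}\qquad\text{for all }\gamma.$$

*With $\delta=\rho/2$ and $d=1$, this applies with high probability to $Y=X$.*

**Proof.** We take $c\le1$ and put

$$r=\lceil3/\tau\rceil,\qquad s=\Big\lceil\frac{\ln n}{\ln(1/\lambda)}\Big\rceil,\qquad L=\lceil2s\rho^{-r}\rceil,$$

$$N=\lfloor n/L\rfloor,\qquad D=Nr/k,\qquad \eta=(\delta/2)^{r-1}.$$

By Equation 1,

$$\lambda^s\le n^{-1},\qquad a\,n^{\alpha-1}\le a^s\le n^{\alpha-1},\qquad k\rho^s=\theta^sk(\lambda/a)^s\le\theta^s.\tag{7}$$

Moreover, $N$ has order $n/\ln n$. Hence $D\ge n^{1-\alpha}$ and

$$Da^s\ge(c_1/c)\ln n,\tag{8}$$

where $c_1>0$ does not depend on $c$.

*Construction.* Fix $N$ disjoint pools of $L$ pixels each. For every pool $b$, choose a uniformly random $r$-element set $E_b\subseteq[k]$, independently of $X$ and of the other choices. Let $B_b$ consist of the first $s$ pixels of the pool that lie in all $\mathbf x^\xi$ with $\xi\in E_b$. Discard $b$ if fewer than $s$ such pixels exist, or if $B_b\subseteq\mathbf x^\xi$ for some $\xi\notin E_b$.

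The outcome for pool $b$ depends only on $E_b$ and on the rows of $X$ in that pool. Thus different pools are independent. Given $E_b$, the selection of $B_b$ does not involve the patterns outside $E_b$. By Equations 3 and 7, the conditional probability of discarding $b$ is therefore at most $e^{-s/4}+k\rho^s=o(1)$.

We claim that the following properties hold with probability $1-o(1)$ over $X$ and the sets $E_b$.

1. The sets $E_b$ are distinct, and no column of $X$ equals $\mathbf 1$.
2. Each $\gamma$ belongs to $E_b$ for at most $\eta D/4$ discarded pools.
3. For each $\gamma$, the sum of $\pi_\gamma(B_b)$ over the retained pools with $\gamma\notin E_b$ is at most $3N/n$.

Property 1 fails with probability at most $N^2/\binom kr+k\rho^n=o(1)$, since $k^r\ge n^3$.

The count in property 2 has mean $o(D)\le\eta D/12$. By Equation 3, this property fails with probability at most $k2^{-\eta D/12}=o(1)$.

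In property 3, regard the omitted pools as contributing zero. The contributions are independent and at most $n^{\alpha-1}$. Each has mean at most $\lambda^s\le1/n$, because $\mathbf x^\gamma$ plays no part in selecting $B_b$ when $\gamma\notin E_b$. Multiplying the sum by $n^{1-\alpha}$ and applying Equation 3, we bound the failure probability by $k2^{-N/n^\alpha}=o(1)$. This proves the claim.

By Markov's inequality, with high probability $X$ is such that properties 1–3 have conditional probability greater than $1/2$. Fix such an $X$, and then fix any $Y$ as in the theorem. For $\gamma\in Y_i$,

$$\Pr(\gamma\in E_b\subseteq Y_i)=\frac rk\binom{|Y_i|-1}{r-1}\Big/\binom{k-1}{r-1}\ge\frac{\eta r}{k}.$$

By Equation 3, the following property fails with probability at most $mk\,e^{-\eta D/8}<1/2$.

4. Whenever $\gamma\in Y_i$, at least $\eta D/2$ pools satisfy $\gamma\in E_b\subseteq Y_i$.

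Hence some choice of the sets $E_b$ has all four properties.

*Recall.* For this choice the retained blocks form a block system, since their sets $E_b$ are distinct and have the same size $r<k$. Whenever $\gamma\in Y_i$, at least $\eta D/4\ge1$ retained blocks satisfy $\gamma\in E_b\subseteq Y_i$. Theorem 2 therefore supplies a kernel.

The blocks contained in $\mathbf x^\gamma$ survive the noise independently, each with probability $a^s$. Thus condition (a) of Theorem 2 fails with probability at most $m\exp(-\eta Da^s/4)$. By Equation 8, this is at most $1/n$ if $c$ is sufficiently small. Condition (b) fails with probability at most $3N/n$ by property 3. Finally, $\Pr(\tilde{\mathbf x}^\gamma=\mathbf 1)\le a^n$. The sum of the three bounds is $O(1/\ln n)$.

For the last assertion, $X$ is proper and has at least $\rho k/2$ ones in each row, except with probability at most $n\rho^k+k(1-\rho)^n+ne^{-\rho k/8}=o(1)$.

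Q.E.D.

## 7 Limits of Perfect Recall under Random Noise

Can a more elaborate kernel, perhaps one with real entries, store substantially more patterns? In the auto-associative case it cannot. We prove this for all maps

$$\Phi(\mathbf x)=W\boxed{\vee}\,(M_{ZZ}\boxed{\wedge}\,\mathbf x),\tag{9}$$

where $Z$ is any real matrix with $n$ rows and $W$ is any real $n\times n$ matrix with nonnegative diagonal. We call these maps *admissible*. Every kernel for $(X,X)$ gives an admissible map, because $Z\le X$ makes the diagonal of $W_{ZX}$ nonnegative. The choice $W=W_{XX}$ is admissible as well.

We need two lemmas. The first reduces an admissible map to a system of sets. Define

$$J=\{j:m_{jl}>-1\text{ for all }l\},\qquad V_j=\{l:m_{jl}\le0\},\qquad F(\mathbf x)=\{j\in J:V_j\subseteq\mathbf x\}.$$

For a binary vector $K$, let $g(K)=\{i:\Phi(K)_i\ge1\}$.

**Lemma 2** *Let $\Phi$ be admissible.*

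**(a)** *If $j\in J$, then $j\in V_j\subseteq J$, and $V_l\subseteq V_j$ for all $l\in V_j$. In particular, $F(\mathbf x)\subseteq\mathbf x$.*

**(b)** *If $\mathbf x$ and $\mathbf v$ are binary and $\Phi(\mathbf x)=\mathbf v$, then $F(\mathbf x)\subseteq\mathbf v$ and $\mathbf v=g(F(\mathbf x))$.*

**Proof.** The definition of $M_{ZZ}$ gives

$$m_{jj}=0,\qquad m_{jl'}\le m_{jl}+m_{ll'}.\tag{10}$$

If $j\in J$ and $l\in V_j$, then $m_{ll'}\ge m_{jl'}>-1$ for all $l'$. This proves (a).

For binary $\mathbf x$, we have $(M_{ZZ}\boxed{\wedge}\,\mathbf x)_j>0$ if and only if $j\in F(\mathbf x)$. Since $w_{jj}\ge0$, every such $j$ satisfies $\Phi(\mathbf x)_j>0$. Hence $F(\mathbf x)\subseteq\mathbf v$. Since $\Phi$ is increasing and $F(\mathbf x)\subseteq\mathbf x$, we also have $g(F(\mathbf x))\subseteq\mathbf v$.

Now let $i\in\mathbf v$. There is a $j$ such that the numbers $c_l=w_{ij}+m_{jl}$ satisfy $c_l+x_l\ge1$ for all $l$. If $c_l<1$, then Equation 10 yields

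$$m_{ll'}+x_{l'}\ge c_{l'}+x_{l'}-c_l\ge1-c_l>0\qquad\text{for all }l',$$

so that $l\in F(\mathbf x)$. The inequalities $c_l+x_l\ge1$ thus remain valid when $\mathbf x$ is replaced by $F(\mathbf x)$. Therefore $i\in g(F(\mathbf x))$.

Q.E.D.

For a family $\mathcal B$ of pairwise disjoint sets of pixels, let $Q_\gamma(\mathcal B)$ be the probability of the following event:

> The input $\tilde{\mathbf x}^\gamma$ contains some member of $\mathcal B$, and every member that it contains lies in $\mathbf x^\gamma$.

The second lemma says that this event is unlikely when there are too many patterns, even if $\mathcal B$ is chosen with knowledge of $X$. From now on, $\ell=\ln n$.

**Lemma 3** *For every $\varepsilon\in(0,1)$ there are integers $s_0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $X$ be a random pattern matrix with at most $n$ rows and $k\ge n^\alpha\ell^{6-\alpha}$ columns. With probability at least $1-e^{-\ell^2/2}$, every family $\mathcal B$ of pairwise disjoint sets, each of size at least $s_0$, satisfies*

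$$\sum_{\gamma=1}^kQ_\gamma(\mathcal B)\le2\varepsilon k.$$

**Proof.** Put $H=16/(\varepsilon(1-\theta))$ and choose $s_0$ so large that

$$s_0^2\ge H,\qquad H\sum_{s\ge s_0}\big(2s\theta^s+s^{-2}\big)\le\varepsilon^2/2.\tag{11}$$

Let $\kappa_s=k(\lambda/a)^s$, so that $k\rho^s=\theta^s\kappa_s$. Call a size $s\ge s_0$ *short* if $\kappa_s\ge s^4\ell^2$, and *long* otherwise.

By the binomial theorem,

$$\sum_{j=1}^s\binom sj(\rho a)^{s-j}\big((1-\rho)q\big)^j=\lambda^s(1-\theta^s).$$

We can therefore choose $j_s\in\{1,\dots,s\}$ such that the numbers

$$\varphi_s=\binom{s}{j_s}\rho^{s-j_s}(1-\rho)^{j_s},\qquad\omega_s=a^{s-j_s}q^{j_s}$$

satisfy

$$\varphi_s\omega_s\ge(1-\theta)\lambda^s/s,\qquad k\varphi_s\ge(1-\theta)\kappa_s/s.\tag{12}$$

The second inequality follows from the first because $\omega_s\le a^s$.

For a set $B$ of size $s$, call $(\gamma,B)$ a *near miss* if $|B\setminus\mathbf x^\gamma|=j_s$. This happens with probability $\varphi_s$. In a near miss, $B\not\subseteq\mathbf x^\gamma$ and $\pi_\gamma(B)=\omega_s$. We require two properties of $X$.

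1. Every set of size $s\ge1$ lies in at most $2\theta^s\kappa_s+s\ell^2$ patterns.
2. Let $s$ be short and let $t\varphi_s\ge16/\varepsilon$. Then any $t$ disjoint sets of size $s$ and any $\Gamma\subseteq[k]$ with $|\Gamma|\ge\varepsilon k$ form at least $t|\Gamma|\varphi_s/2$ near misses.

By Equation 3, property 1 fails with probability at most $\sum_{s\ge1}n^s2^{-s\ell^2}$.

For a fixed choice in property 2, the number of near misses is binomial, since the sets are disjoint. Its mean $\mu=t|\Gamma|\varphi_s$ is at least $16k$. By Equations 11 and 12, we also have

$$\mu\ge t\varepsilon(1-\theta)s^3\ell^2\ge16ts\ell^2.$$

The failure probability for this choice is thus at most $e^{-\mu/8}\le e^{-k-ts\ell^2}$. For given $s$ and $t$ there are at most $2^kn^{st}$ choices. Hence property 2 fails with probability at most $\sum_{s,t\ge1}e^{-st(\ell^2-\ell)}$. For large $n$, the two failure probabilities add up to at most $e^{-\ell^2/2}$.

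Assume both properties, fix $\mathcal B$, and define

$$u_\gamma=\sum_{B\in\mathcal B,\ B\subseteq\mathbf x^\gamma}a^{|B|},\qquad f_\gamma=\sum_{B\in\mathcal B,\ B\not\subseteq\mathbf x^\gamma}\pi_\gamma(B).$$

The union bound gives $Q_\gamma(\mathcal B)\le u_\gamma$. The independence of the noise on disjoint sets gives $Q_\gamma(\mathcal B)\le e^{-f_\gamma}$.

It suffices to show that $\Gamma=\{\gamma:Q_\gamma(\mathcal B)\ge\varepsilon\}$ has fewer than $\varepsilon k$ elements. Suppose otherwise. Then

$$\sum_{\gamma=1}^ku_\gamma\ge\varepsilon^2k,\qquad f_\gamma\le\ln(1/\varepsilon)\quad\text{for }\gamma\in\Gamma.\tag{13}$$

By property 1, a member of $\mathcal B$ of size $s$ contributes at most

$$a^s\big(2\theta^s\kappa_s+s\ell^2\big)\tag{14}$$

to $\sum_\gamma u_\gamma$. We treat the two kinds of sizes separately.

*Short sizes.* Let $t_s$ be the number of members of size $s$. If $t_s\varphi_s\ge16/\varepsilon$, then property 2 and Equation 13 give

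$$\tfrac12t_s|\Gamma|\varphi_s\omega_s\le\sum_{\gamma\in\Gamma}f_\gamma\le|\Gamma|\ln(1/\varepsilon),$$

and hence $t_s\varphi_s\omega_s\le16/\varepsilon$. The latter inequality also holds if $t_s\varphi_s<16/\varepsilon$. In both cases Equation 12 yields $t_s\lambda^s\le Hs$.

For short $s$, the bound (14) is at most $k\lambda^s(2\theta^s+s^{-3})$. By Equation 11, the members of short size contribute at most $\varepsilon^2k/2$ in total.

*Long sizes.* Here the bound (14) is at most $s\ell^2a^s(2s^3\theta^s+1)=O(s\ell^2a^s)$. If $s\ge2\ell/\ln(1/a)$, then $a^s\le n^{-2}$. Otherwise $\kappa_s=O(\ell^6)$, and Equation 1 gives

$$a^s=(\kappa_s/k)^{(1-\alpha)/\alpha}=O\big((\ell^6/k)^{(1-\alpha)/\alpha}\big).$$

The sizes of the members add up to at most $n$. The total contribution of the long sizes, divided by $k$, is therefore

$$O\Big(\frac{\ell^2}{nk}+\frac{n\,\ell^{2+6(1-\alpha)/\alpha}}{k^{1/\alpha}}\Big)=O(\ell^{-3}).$$

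The implied constants depend only on $\rho$, $p$, and $q$. For large $n$, the two estimates contradict the first inequality in Equation 13.

Q.E.D.

Lemma 3 says nothing about sets of bounded size. In the proof of the next theorem we inspect such sets one at a time and show that every inspection carries a fixed risk of error.

**Theorem 4** *Let $k\ge n^\alpha(\ln n)^6$, and let $\varepsilon>0$ be fixed. With high probability, a random pattern matrix $X$ is such that every admissible map $\Phi$ satisfies*

$$\frac1k\sum_{\gamma=1}^k\Pr\big(\Phi(\tilde{\mathbf x}^\gamma)=\mathbf x^\gamma\big)\le\varepsilon.$$

*In particular, this holds simultaneously for all real valued kernels for $(X,X)$.*

**Proof.** It suffices to prove the bound $8\varepsilon$ for $\varepsilon\in(0,1)$. Take $s_0$ from Lemma 3 and put $c_0=(1-\theta)\lambda^{s_0}$. Choose fixed integers $t$ and $h\ge ts_0$ such that

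$$(1-c_0)^t\le\varepsilon,\qquad2^t\max(\rho,1-\rho)^h\le\varepsilon.\tag{15}$$

*Properties of $X$.* For $\sigma\subseteq A\subseteq[n]$, let $\Gamma_{A,\sigma}=\{\gamma:\mathbf x^\gamma\cap A=\sigma\}$. With high probability, the following properties hold for all $O(n^h)$ pairs $(A,\sigma)$ with $|A|\le h$.

1. The size of $\Gamma_{A,\sigma}$ lies between one half and three times its mean $k\rho^{|\sigma|}(1-\rho)^{|A\setminus\sigma|}$.
2. Every family $\mathcal B$ of disjoint subsets of $[n]\setminus A$, each of size at least $s_0$, satisfies $\sum_{\gamma\in\Gamma_{A,\sigma}}Q_\gamma(\mathcal B)\le2\varepsilon|\Gamma_{A,\sigma}|$.

Property 1 follows from Equation 3 and a union bound. For property 2, condition on the rows in $A$. The submatrix with rows outside $A$ and columns in $\Gamma_{A,\sigma}$ is again a random pattern matrix. If the size bound in property 1 holds for this pair, the submatrix has at least $n^\alpha\ell^{6-\alpha}$ columns, and Lemma 3 applies. The union bound costs $O(n^h)e^{-\ell^2/2}=o(1)$.

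Fix such an $X$ and an arbitrary admissible $\Phi$.

*A decision tree.* We build a tree that examines a binary input $\mathbf x$. Each node carries disjoint sets $K,R\subseteq J$ such that, for every input reaching the node,

$$K\subseteq F(\mathbf x)\subseteq K\cup R,\qquad V_j\subseteq K\cup R\quad\text{for }j\in R.\tag{16}$$

At the root, $K=\emptyset$ and $R=J$.

The *cells* of a node are the inclusion-minimal sets among the sets $V_j\cap R$, $j\in R$. By Lemma 2(a), a cell $B$ is nonempty and equals $V_l\cap R$ for every $l\in B$. Distinct cells are therefore disjoint. Equation 16 and the inclusion $K\subseteq\mathbf x$ have two consequences.

- If a cell lies in $\mathbf x$, then it lies in $F(\mathbf x)$.
- If no cell lies in $\mathbf x$, then $F(\mathbf x)=K$, since every $V_j$ with $j\in R$ contains a cell.

A node is a leaf if it has depth $t$ or has no cell of size less than $s_0$. At every other node we fix such a cell $B$ and test whether $B\subseteq\mathbf x$. The next node carries

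$$(K\cup B,\ R\setminus B)\quad\text{if }B\subseteq\mathbf x,\qquad\big(K,\ \{j\in R:V_j\cap B=\emptyset\}\big)\quad\text{otherwise}.$$

In the first case Equation 16 is clearly preserved. In the second case, every removed $j$ has $B\subseteq V_j$, so that $j\notin F(\mathbf x)$. Moreover, by Lemma 2(a), no remaining $V_j$ contains a removed pixel. Thus Equation 16 is preserved here too.

In both cases $B$ leaves $R$. The sets tested along a path are therefore disjoint from one another and from the cells of its leaf. For a leaf $v$, let $A_v$ be the union of these tested sets. We have $|A_v|\le h$, and there are at most $2^t$ leaves.

*Three ways to succeed.* Choose $\gamma$ uniformly from $[k]$ and run the tree on $\tilde{\mathbf x}^\gamma$. Call a test *fatal* if the tested set lies in $\tilde{\mathbf x}^\gamma$ but not in $\mathbf x^\gamma$. By Lemma 2(b) and the two consequences above, perfect recall implies one of the following events.

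**(i)** *The input reaches depth $t$ without a fatal test.*

First replace $\mathbf x^\gamma$ by a fresh random pattern, keeping the tree fixed. Given the earlier tests, a test of $B$ is then fatal with probability

$$\lambda^{|B|}-(\rho a)^{|B|}=\lambda^{|B|}(1-\theta^{|B|})\ge c_0.$$

For the fresh pattern, the event thus has probability at most $(1-c_0)^t\le\varepsilon$.

The probability of reaching a given leaf $v$ without a fatal test depends on the uncorrupted pattern only through its restriction to $A_v$. By property 1, each restriction is at most three times as likely for $\mathbf x^\gamma$ as for the fresh pattern. Summing over the leaves of depth $t$, we see that event (i) has probability at most $3\varepsilon$.

**(ii)** *The pattern $\mathbf x^\gamma$ equals $g(K)$ for the set $K$ of some leaf.*

By property 1 with $|A|=h$, the fraction of patterns equal to any given vector is at most $3\max(\rho,1-\rho)^h$. By Equation 15, event (ii) has probability at most $3\varepsilon$.

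**(iii)** *The input reaches a leaf $v$ of depth less than $t$, and the event defining $Q_\gamma(\mathcal B_v)$ occurs for the family $\mathcal B_v$ of its cells.*

These cells have size at least $s_0$ and avoid $A_v$. Given $\gamma$, the event defining $Q_\gamma(\mathcal B_v)$ is therefore independent of reaching $v$. The probability of reaching $v$ is a function $r_v(\sigma)$ of $\sigma=\mathbf x^\gamma\cap A_v$. By property 2, event (iii) has probability

$$\frac1k\sum_v\sum_{\sigma\subseteq A_v}r_v(\sigma)\sum_{\gamma\in\Gamma_{A_v,\sigma}}Q_\gamma(\mathcal B_v)\le2\varepsilon\sum_v\Pr(\text{the input reaches }v)\le2\varepsilon,$$

where $v$ ranges over the leaves of depth less than $t$.

The three bounds add up to $8\varepsilon$.

Q.E.D.

## 8 Concluding Remarks

The sensitivity of the kernel method to the loss of a kernel pixel can be removed without changing the network. It is enough to let the kernel vectors overlap in a controlled way. For random binary patterns and fixed noise rates $p,q>0$ with $p+q<1$, Theorems 3 and 4 place the auto-associative capacity between a multiple of $n^\alpha/(\ln n)^2$ and $n^\alpha(\ln n)^6$. Real valued kernels do not improve the exponent.

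Replacing every entry $x$ by $1-x$ exchanges the two matrix products, exchanges $p$ with $q$, and replaces $\rho$ by $1-\rho$. The dual kernel method consequently has the exponent $1-\ln(1-q)/\ln(1-\lambda)$.

The capacity results are asymptotic and make no prediction for small or highly structured sets of images. The exact power of the logarithm remains open. So does the optimal exponent for outputs that are independent of the inputs, a case covered by Theorem 3 but not by Theorem 4.
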